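# The Power of Adaptive Sampling: A Tight Logarithmic Gap for Bounded Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner observes some entries of an arbitrary vector $x\in[-1,1]^n$, under constraints on which entries can be observed together, and estimates an average of entries. We ask how much the minimax squared error can decrease when the learner's choices may depend on the values already seen. We show that the largest possible gain is a factor $\Theta(\log n)$. For data in an $\ell_p$ ball with $p\ge2$, it is $\Theta(\min\{p,\log n\})$. When the target is fixed to be the population mean, the gain for bounded data can still be $\Omega(\log n/(\log\log n)^2)$.

## 1 Introduction

### 1.1 Sampling from Worst-Case Data

A population of $n$ units carries unknown values $x_1,\dots,x_n$. A learner observes the values in a *sample* $A\subset[n]$ and estimates the mean
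$$\bar x(B)=\frac1{|B|}\sum_{a\in B}x_a$$
of a *target* $B\subset[n]$. As in the framework of Chen, Valiant and Valiant [4], the values are worst-case, and the expected error is taken over the choice of $(A,B)$.

Usually only some pairs are allowed. A *sampling problem* is a nonempty family $\mathcal F$ of admissible pairs $(A,B)$, with $B\neq\emptyset$, that is closed under shrinking $A$. In a survey, $B=[n]$ and $A$ must respect a budget or other restrictions. In selective prediction [6, 19], $A$ is the past and $B$ is a future window chosen by the learner.

A *procedure* queries units one at a time, using a random seed and the previous answers. It then names a target $B$ and an estimate $\hat\mu$. If $A$ is the set of queried units, then $(A,B)$ must lie in $\mathcal F$. Its risk is
$$\sup_{\|x\|_p\le1}\ \mathbb E\big(\hat\mu-\bar x(B)\big)^2 .$$
The case $p=\infty$ is that of bounded data. Up to scaling, finite $p$ corresponds to a bound on the $p$-th moment of the population.

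### 1.2 The Adaptivity Gap

A procedure is *nonadaptive* if $(A,B)$ depends only on the seed. Its estimate may still be any function of the observed values. Let $R_{\rm ad}$ be the infimum of the risk over all procedures, and $R_{\rm na}$ the infimum over nonadaptive ones. We study the *adaptivity gap*
$$G(n,p)=\sup_{\mathcal F}\frac{R_{\rm na}}{R_{\rm ad}},$$
where the supremum is over problems on $n$ units with $R_{\rm na}>0$. We write $G_{\rm mean}(n,p)$ for the supremum over problems in which the target is always $[n]$.

The basic question is whether $G(n,\infty)$ is bounded. If it were, then for bounded data one could always draw the sample in advance and lose only a constant factor. This is a version, for bounded data and general sampling constraints, of the randomized adaption problem of Novak [17].

Familiar examples point to a positive answer. Uniform sampling is optimal up to a constant when the only constraint is a sample size of at most $n/2$ [22]. The optimal rate in selective prediction is also attained with a window drawn in advance [19].

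### 1.3 Our Contributions

We answer the question negatively and determine the order of the gap.

1. For every problem and every $p\ge2$, nonadaptive procedures with linear estimates come within a factor $O(\min\{p,\log n\})$ of all adaptive procedures.
2. This factor is optimal for all $n$ and $p\ge 2$. The matching example is solved by an algorithm, `Ascend`, that uses only two batches of queries.
3. The gap remains nearly as large when the learner has no say in the target. A second algorithm, `Climb`, gains a factor $\Omega(\log n/(\log\log n)^2)$ for the population mean of bounded data.

For the population mean, our two bounds differ by a factor $(\log\log n)^2$, which we do not remove. The examples are built to exhibit the gap, and their constants are far from practical.

### 1.4 Related Work

**Worst-case data and random samples.** Chen, Valiant and Valiant [4] and Brown-Cohen [3] compute near-optimal linear estimates for a given law of $(A,B)$. Aronow and Lopatto [2] optimize the design for unbiased estimation with bounded outcomes. Kandiros, Harshaw and Sävje [10] and Karwa and Airoldi [11] study the minimax risk over designs when interference restricts what can be observed together. In these models the sample is drawn independently of the values.

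**The adaption problem.** For deterministic algorithms, adaptivity gains at most a factor two in error for linear problems on symmetric convex sets [22]. Novak [17] asked about randomized algorithms. Heinrich [9] found polynomial gaps for mean computation in mixed-norm spaces, and Kunsch, Novak and Wnuk [12] found a gap for approximating summable sequences. These works limit only the number of measurements. Their examples involve an $\ell_p$ constraint with $p<2$, where the learner benefits from locating a few large entries or blocks. We know of no earlier unbounded gap on the cube. Our learner instead locates a region where the bound on the data leaves little room for variation.

**Techniques.** The upper bound passes to squared coordinates, in which an $\ell_p$ ball with $p\ge2$ remains convex [5, 16]. Zhang, Hadiji and Combes [23] use a change of variables of this kind for bilinear maximization over $\ell_p$ balls. We combine it with the semidefinite minimax formulation of [4] and the classical use of truncated Gaussian priors against adaptive algorithms [8, 22]. The examples use Gaussian sign rounding [1, 16], the duality proof of the dense model theorem [7, 20], leave-one-out analysis of gradient methods [15], and the level-1 inequality [18].

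Section 2 states the main theorem and proves the general bounds. Sections 3 and 4 give the two examples, and Section 5 lists open questions. Two existence lemmas are proved in the appendix.

**Some notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $e_i$ for a basis vector and $\mathbf 1_S$ for an indicator. For a distribution $\nu$ on $[n]$, let $\nu(x)=\sum_a\nu(a)x_a$. The map $\mathrm{clip}_\tau$ projects each coordinate onto $[-\tau,\tau]$. We use the minimax theorem for a bi-affine function on two finite-dimensional convex sets, one of which is compact [21].

## 2 Model and General Bounds

Procedures are measurable, and we require them to end with an admissible pair for every $x\in\mathbb R^n$. This loses no generality: a procedure can stop at the first answer inconsistent with $\|x\|_p\le1$, when its queries still form part of an admissible sample. Throughout,
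$$\kappa=\min\{p,\ 2+\ln n\}.$$

**Theorem 1.** *There is a universal constant $c>0$ such that, for all $n\ge2$ and $2\le p\le\infty$,*
$$c\,\kappa\le G(n,p)\le1000\,\kappa
\qquad\text{and}\qquad
G_{\rm mean}(n,p)\ge \frac{c\,\kappa}{(\ln\kappa)^2}.$$

The upper bound is Proposition 1. The lower bounds are completed in Section 4.3.

### 2.1 An Upper Bound on the Gap

**Proposition 1.** *For every sampling problem and every $2\le p\le\infty$, we have $R_{\rm na}\le1000\,\kappa\,R_{\rm ad}$. This holds even if nonadaptive estimates must be linear in the observed values.*

*Proof.* **Step 1: A convex relaxation.** Let
$$\mathcal Q=\{Q\succeq0:\ \|(Q_{aa})_{a\in[n]}\|_{p/2}\le1\}.$$
This set is compact, and it is convex because $p\ge2$. It contains $xx^\top$ whenever $\|x\|_p\le1$.

Let $\mathcal M$ be the convex hull of the matrices $(\alpha-b)(\alpha-b)^\top$, where $(A,B)\in\mathcal F$, $b=\mathbf 1_B/|B|$, and $\alpha$ is supported on $A$. Each $M\in\mathcal M$ describes a nonadaptive procedure: draw $(A,B,\alpha)$ from the corresponding mixture and output $\alpha^\top x$. Its expected squared error at $x$ is $x^\top Mx$. By the minimax theorem,
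$$R_{\rm na}\le S:=\inf_{M\in\mathcal M}\max_{Q\in\mathcal Q}\langle M,Q\rangle=\max_{Q\in\mathcal Q}\inf_{M\in\mathcal M}\langle M,Q\rangle .$$

Assume $S>0$, take a maximizing $Q$, and let $g\sim N(0,Q)$. For every admissible pair, the law of $\bar g(B)$ given $g_A$ is Gaussian with variance
$$\min_{\operatorname{supp}\alpha\subset A}(\alpha-b)^\top Q(\alpha-b)\ge S. \tag{1}$$

**Step 2: Scaling the Gaussian into the ball.** Put $\sigma_a=\sqrt{Q_{aa}}$. Then $\|\sigma\|_\kappa\le n^{1/\kappa-1/p}\|\sigma\|_p\le e$. Since $\kappa\le p$,
$$\mathbb E\|g\|_p^\kappa\le\mathbb E\|g\|_\kappa^\kappa\le\kappa^{\kappa/2}\|\sigma\|_\kappa^\kappa\le(e\sqrt\kappa)^\kappa .$$
Set $L=4e\sqrt\kappa$ and $x=g/L$. Markov's inequality gives $\mathbb P(\|x\|_p>1)\le4^{-\kappa}\le1/16$.

**Step 3: Adaptive procedures under this prior.** Fix a procedure and its seed. The event that it ends with a given pair $(A,B)$ is determined by $x_A$, and so is its estimate on that event. Given $x_A$, by (1), the variable $\bar x(B)$ falls in any specified interval of length $\sqrt S/L$ with probability at most $1/\sqrt{2\pi}<0.4$. Summing over the pairs,
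$$\mathbb P\Big(|\hat\mu-\bar x(B)|>\frac{\sqrt S}{2L}\Big)\ge0.6 .$$
With probability at least $1/2$, this event occurs together with $\|x\|_p\le1$. The risk is therefore at least $S/(8L^2)=S/(128e^2\kappa)\ge S/(1000\kappa)$. ∎

### 2.2 A Lower Bound for Nonadaptive Procedures

Against a nonadaptive procedure, a Gaussian can be rounded into the cube at a constant cost. We use this in the following form.

**Proposition 2.** *Let $p=\infty$. Let $\mathcal U$ be a finite indexed family of subsets of $[n]$, with each unit in at most $K$ members. Suppose that for every $(A,B)\in\mathcal F$ there are pairwise disjoint members $U_1,\dots,U_m$ such that*
$$|A\cap U_c|\le K\ \text{ for all }c,\qquad \sum_{c=1}^m\Big(\frac{|(B\cap U_c)\setminus A|}{|B|}\Big)^2\ge s .$$
*Then $R_{\rm na}\ge s/(2\pi K)$.*

*Proof.* In $\mathbb R^{\mathcal U}\times\mathbb R^n$, define
$$v_a=\frac1{\sqrt2}\Big(\frac{(\mathbf 1\{a\in U\})_{U\in\mathcal U}}{\sqrt K},\ e_a\Big),$$
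so that $\|v_a\|\le1$. Let $\Gamma$ be a standard Gaussian vector and set $x_a=\|v_a\|\operatorname{sign}\langle v_a,\Gamma\rangle$. Then $x\in[-1,1]^n$ and $\mathbb E[x_a\Gamma]=\sqrt{2/\pi}\,v_a$.

Fix the seed of a nonadaptive procedure, and hence $(A,B)$. The vectors
$$r_c=\big(e_{U_c},\,-\mathbf 1_{A\cap U_c}/\sqrt K\big)$$
are mutually orthogonal and satisfy
$$\|r_c\|^2\le2,\qquad\langle r_c,v_a\rangle=\frac{\mathbf 1\{a\in U_c\setminus A\}}{\sqrt{2K}} .$$
Let $r$ be the projection of $|B|^{-1}\sum_{a\in B}v_a$ onto their span. Then $\|r\|^2\ge s/(4K)$, and $r$ is orthogonal to $v_a$ for every $a\in A$.

The centered Gaussian variable $Z=\langle r,\Gamma\rangle$ is thus independent of $x_A$, and so of $\hat\mu$. Hence
$$\mathbb E\big[(\bar x(B)-\hat\mu)Z\big]=\sqrt{2/\pi}\,\|r\|^2 .$$
Since $\mathbb EZ^2=\|r\|^2$, Cauchy–Schwarz gives $\mathbb E(\bar x(B)-\hat\mu)^2\ge(2/\pi)\|r\|^2\ge s/(2\pi K)$. Average over the seed. ∎

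### 2.3 Reduction to the Cube

**Proposition 3.** *If $n_0\le\min\{n,2^p\}$, then $G(n,p)\ge G(n_0,\infty)/4$. The same holds for $G_{\rm mean}$.*

*Proof.* Take a problem on $n_0$ units and add $n-n_0$ units that may be observed freely. For $G$, leave the targets unchanged. For $G_{\rm mean}$, add the new units to the target. Their contribution is known, so this multiplies squared errors by $(n_0/n)^2$ for both kinds of procedure.

The unit $\ell_p$ ball lies in $[-1,1]^n$ and contains $[-\frac12,\frac12]^{n_0}\times\{0\}$. Apart from the common factor, the adaptive risk therefore does not increase, and the nonadaptive risk decreases by a factor of at most $4$. ∎

From now on $p=\infty$, and $k$ is a sufficiently large integer.

## 3 The `Ascend` Algorithm for Chosen Targets

### 3.1 The Sampling Problem

Set
$$D=2^{30k},\qquad n=D^{14},\qquad \tau=k/\sqrt D,\qquad \mathcal Z=\{z\in[-1,1]^D:\|z\|^2\le3k\}.$$
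Each unit $a$ has a public attribute vector $y_a\in\{\pm1\}^D$. Let $U_i=\{a:y_{a,i}=-1\}$. A pair $(A,B)$ is admissible if, for some $i\in[D]$,
$$|A\cap U_i|\le D\qquad\text{and}\qquad\emptyset\ne B\subset U_i\setminus A .$$
Thus the learner picks an attribute, observes all units on one side of it and a few on the other, and predicts the mean of some unobserved units on the second side.

Call $F:[-1,1]^D\to[-1,1]$ *bounded multilinear* if it is affine in each coordinate. If all $2^D$ attribute vectors were present, averages of the data under product distributions would form such a function. The next lemma, proved in Appendix A, obtains the same structure on $\mathcal Z$ with only $D^{14}$ units.

**Lemma 1.** *There are attribute vectors $y_1,\dots,y_n$ and distributions $(\nu_z)_{z\in\mathcal Z}$ on $[n]$ with the following properties.*

*(a) We have $\nu_z(a)\le2D^{-11}$ for all $a$. If $z_i\in\{\pm1\}$, then $\nu_z$ is supported on units with $y_{a,i}=z_i$.*

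*(b) For every $x\in[-1,1]^n$, there is a bounded multilinear $F$ such that $|\nu_z(x)-F(z)|\le1/D$ for all $z\in\mathcal Z$.*

We fix these attribute vectors and distributions.

### 3.2 The `Ascend` Algorithm

Observing the complement of $U_i$ reveals $F$, approximately, on the face $z_i=1$. Predicting the value at the opposite point of the face $z_i=-1$ then incurs an error of about $2\partial_iF$. For a random $i$, its mean square is of order $\|\nabla F\|^2/D$.

At a point chosen in advance, $\|\nabla F\|^2$ may be of order one. A bounded function cannot keep so large a gradient during $k$ steps of gradient ascent, so the algorithm first ascends on the observed face. A small second batch protects it against large individual derivatives.

> **Algorithm 1: `Ascend`**
>
> 1. Draw $i\in[D]$ and $T\in\{0,\dots,k-1\}$ independently and uniformly. Observe every unit outside $U_i$. Set $w^0=0$.
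> 2. For $t=0,\dots,T-1$:
>    - Set $\gamma^t_i=0$. For $l\ne i$, set $\gamma^t_l=\frac12\big(\nu_{z^+}(x)-\nu_{z^-}(x)\big)$, where $z^\pm$ is $w^t+e_i$ with its $l$-th coordinate replaced by $\pm1$.
>    - Set $w^{t+1}=w^t+\frac12\mathrm{clip}_\tau(\gamma^t)$. If $\|w^{t+1}\|^2>5k/2$, reset $w^{t+1}=w^t$.
> 3. Let $w=w^T$. Draw $D+D^2$ units independently from $\nu_{w-e_i}$. If two coincide, take the first drawn unit as the target, output $0$ and stop.
> 4. Observe the first $D$ drawn units, and let $\ell$ be their mean. Take the other $D^2$ as the target. Output the point of $[\ell-\tau,\ell+\tau]$ closest to $\nu_{w+e_i}(x)$.

**Remark (Admissibility).** All iterates satisfy $w^t_i=0$, $\|w^t\|^2\le5k/2$ and $\|w^t\|_\infty\le k\tau/2\le1/2$. Hence every index $z$ used above lies in $\mathcal Z$. By Lemma 1(a), each average $\nu_z(x)$ that the algorithm evaluates involves only units observed in line 1, and all units drawn in line 3 lie in $U_i$. The final pair is admissible.

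### 3.3 Algorithm Rationale and Correctness

**Theorem 2.** *For this problem, $R_{\rm na}\ge1/(2\pi D)$, while `Ascend` has risk at most $310/(kD)$.*

*Proof.* The first claim is Proposition 2 with $\mathcal U=(U_i)_{i\in[D]}$, $K=D$ and $s=1$. For the second, fix $x$ and let $F$ be given by Lemma 1(b).

**Step 1: Smoothness.** Let $H$ be any bounded multilinear function and let $z\in[-\frac12,\frac12]^D$. Let $Y\in\{\pm1\}^D$ have independent coordinates with mean $z$. The terms of the expansion
$$H(Y)=\sum_{S\subset[D]}\partial_SH(z)\prod_{l\in S}(Y_l-z_l)$$
are orthogonal, and $\operatorname{Var}Y_l\ge3/4$. Therefore $\sum_S(3/4)^{|S|}(\partial_SH(z))^2\le1$. In particular,
$$\|\nabla H(z)\|^2\le\tfrac43,\qquad\|\nabla^2H(z)\|_F\le2 . \tag{2}$$
This applies to $F$. It also applies to each $\partial_iF$, which is half the difference of two restrictions of $F$.

**Step 2: A reference trajectory.** Define a sequence that does not depend on $i$:
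$$z^0=0,\qquad u^t=\mathrm{clip}_\tau(\nabla F(z^t)),\qquad z^{t+1}=z^t+\tfrac12u^t\qquad(0\le t<k).$$
It stays in $[-\frac12,\frac12]^D$. Since $\langle\nabla F(z^t),u^t\rangle\ge\|u^t\|^2$, (2) gives
$$F(z^{t+1})-F(z^t)\ge\tfrac12\|u^t\|^2-\tfrac14\|u^t\|^2 .$$
The total increase of $F$ is at most $2$, so $\sum_{t<k}\|u^t\|^2\le8$. It follows that $\|z^t\|\le\sqrt{2k}$ for all $t\le k$, and that
$$\mathbb E\min\{|\partial_iF(z^T)|,\tau\}^2=\frac1{kD}\sum_{t<k}\|u^t\|^2\le\frac8{kD}. \tag{3}$$

**Step 3: The algorithm follows the reference trajectory.** Put $\delta=D^{-1/3}$. Call $i$ *good* if
$$|\partial_iF(z^t)|\le\delta\quad\text{and}\quad\|\nabla\partial_iF(z^t)\|\le\delta\qquad\text{for all }t<k .$$
By (2), at most $6k/\delta^2$ indices are not good. This is a fraction $6kD^{-1/3}$ of all indices.

Fix a good $i$ and write $d_t=\|w^t-z^t\|$. For $l\ne i$, Lemma 1(b) shows that $\gamma_l^t$ is within $1/D$ of
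$$\partial_lF(w^t+e_i)=\partial_lF(w^t)+\partial_l\partial_iF(w^t).$$
Applying (2) to both $F$ and $\partial_iF$,
$$\begin{aligned}\|\gamma^t-\nabla F(z^t)\|&\le D^{-1/2}+|\partial_iF(z^t)|+\|\nabla F(w^t)-\nabla F(z^t)\|+\|\nabla\partial_iF(w^t)\|\\&\le\delta+\delta+2d_t+(\delta+2d_t).\end{aligned}$$
Clipping is $1$-Lipschitz, so before any reset we have $d_{t+1}\le3d_t+\frac32\delta$. By induction,
$$d_t\le\tfrac34(3^t-1)\delta\le3^k\delta\le1 .$$
Each proposed iterate then has norm at most $\sqrt{2k}+1\le\sqrt{5k/2}$, so no reset occurs.

**Step 4: The hidden derivative changes only at second order.** For good $i$, Taylor's formula for $\partial_iF$ and (2) give
$$|\partial_iF(w^T)-\partial_iF(z^T)|\le\delta d_T+d_T^2\le2\cdot9^kD^{-2/3}\le\frac1{\sqrt{kD}},$$
where the last inequality uses $D^{1/6}=32^k$. Combining this with (3), and charging $\tau^2$ to each index that is not good,
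$$\mathbb E\min\{|\partial_iF(w)|,\tau\}^2\le\frac{16}{kD}+\frac2{kD}+6kD^{-1/3}\tau^2\le\frac{19}{kD}. \tag{4}$$

**Step 5: The final estimate.** Condition on $i$ and $T$, and set $\theta=\nu_{w-e_i}(x)$. By Lemma 1(b),
$$|\nu_{w+e_i}(x)-\theta|\le2|\partial_iF(w)|+2/D .$$
The draws in line 3 have three properties:

- By Lemma 1(a), two of them coincide with probability at most $D^{-2}$.
- By Hoeffding's inequality, the mean of the first $D$ differs from $\theta$ by more than $\tau$ with probability at most $2e^{-k^2/2}\le D^{-2}$.
- The mean of the last $D^2$ has expectation $\theta$ and variance at most $D^{-2}$.

Outside the first two events, $\theta$ lies in $[\ell-\tau,\ell+\tau]$. The projection in line 4 then gives
$$|\hat\mu-\theta|\le2\min\{|\partial_iF(w)|,\tau\}+2/D .$$
The output always lies in $[-1,1]$. By (4),
$$\mathbb E(\hat\mu-\bar x(B))^2\le16\cdot\frac{19}{kD}+O(D^{-2})\le\frac{310}{kD}.\qquad∎$$

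## 4 The `Climb` Algorithm for the Population Mean

When the target is fixed, the learner cannot move it to a favorable region. It can still choose which region to leave unobserved.

### 4.1 The Sampling Problem

In this section, set
$$D=k^{10},\qquad q=2Dk^2,\qquad n=q^{3k}.$$
We need a level-1 inequality on a small set of points. It is proved in Appendix B.

**Lemma 2.** *There are $y_1,\dots,y_q\in\{\pm1\}^D$ with $\sum_jy_j=0$ such that every $f:[q]\to[-2,2]$ satisfies*
$$\Big\|\frac1q\sum_{j}f(j)\,y_j\Big\|\le\sqrt{2\ln k}\cdot\frac1q\sum_j|f(j)|+\frac{12}k .$$

The units are the leaves of $q^{2k}$ complete $q$-ary trees of depth $k$. We identify a node with the set of leaves below it. For an internal node $W$ with children $W^1,\dots,W^q$, an index $i\in[D]$ and a sign $\varepsilon$, define the *half-block*
$$U(W,i,\varepsilon)=\bigcup_{j:\ y_{j,i}=\varepsilon}W^j .$$
It contains exactly half of $W$.

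The target is always $[n]$. A sample $A$ is admissible if there are half-blocks $U_c=U(W_c,i_c,\varepsilon_c)$, lying in distinct trees, such that
$$\sum_c|W_c|^2\ge q^{2k}\qquad\text{and}\qquad|A\cap U_c|\le D\ \text{ for all }c .$$
The learner must thus leave a few large half-blocks, or many small ones, almost unobserved.

### 4.2 The Algorithm and Its Risk

> **Algorithm 2: `Climb`**
>
> 1. Process the trees $c=1,2,\dots$ until the selected nodes satisfy $\sum_c|W_c|^2\ge q^{2k}$. In each tree, start with $W$ at the root and repeat the following while $W$ has depth less than $k-1$:
>    - Draw $k^4$ children of $W$ independently and uniformly.
>    - Estimate the mean of $W$, and of each drawn child, from $k^4$ fresh uniform leaves each.
>    - If some child's estimate exceeds that of $W$ by more than $5/k$, move to such a child. Otherwise leave the loop.
>
>    Select the final node as $W_c$.
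> 2. Draw all $i_c\in[D]$ and $\varepsilon_c\in\{\pm1\}$ independently and uniformly, and let $U_c=U(W_c,i_c,\varepsilon_c)$. Observe every unit outside $\bigcup_cU_c$.
> 3. Output the population mean, computed with the sum over each $U_c$ replaced by the sum over $W_c\setminus U_c$.

There are $q^{2k}$ trees and $1\le|W_c|^2\le q^{2k}$. So line 1 terminates, with
$$q^{2k}\le\sum_c|W_c|^2\le2q^{2k}. \tag{5}$$
It makes at most $k(k^4+1)k^4\le D$ queries per tree. The sample is therefore admissible.

**Theorem 3.** *Let $V=q^{2k}/(n^2D)$. For this problem, $R_{\rm na}\ge V/(32\pi k)$, while `Climb` has risk at most $2000\,V(\ln k)/k^2$.*

*Proof.* **Step 1: Nonadaptive procedures.** Index the half-blocks by the triples $(W,i,\varepsilon)$. Each unit lies in exactly $kD$ of them. Since $|W_c|\ge q\ge4D$, an admissible sample satisfies $|U_c\setminus A|\ge|W_c|/4$. Proposition 2 applies with $K=kD$ and $s=q^{2k}/(16n^2)$, and gives the first claim.

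**Step 2: The search is accurate.** Fix $x$. Call a child of $W$ *high* if its mean exceeds $\bar x(W)+7/k$. Let $E$ be the event that both of the following hold:

- Every estimate in line 1 is within $1/k$ of the true mean.
- At every tested node where more than a fraction $1/k$ of the children are high, a high child is drawn.

By Hoeffding's inequality and a union bound,
$$\mathbb P(E^c)\le q^{2k}\,k\,\big(2(k^4+1)e^{-k^2/2}+e^{-k^3}\big)\le e^{-k^2/3}.$$

**Step 3: Selected nodes have nearly equal children.** On $E$, each move increases the true mean by more than $3/k$. Means lie in $[-1,1]$, so there are fewer than $2k/3<k-1$ moves in each tree. The search therefore stops because no drawn child passes the test. A drawn high child would pass it, so at most a fraction $1/k$ of the children of $W_c$ are high.

Let $f_c(j)=\bar x(W_c^j)-\bar x(W_c)$. This function has mean zero and takes values in $[-2,2]$. Hence
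$$\frac1q\sum_j|f_c(j)|=\frac2q\sum_j\max\{f_c(j),0\}\le2\Big(\frac7k+\frac2k\Big)=\frac{18}k .$$
By Lemma 2, the vector $\theta_c=\frac1q\sum_jf_c(j)y_j$ satisfies $\|\theta_c\|\le30\sqrt{\ln k}/k$.

**Step 4: The error.** Using $\sum_jy_j=0$,
$$\hat\mu-\bar x([n])=-\frac1n\sum_c\varepsilon_c\,|W_c|\,\theta_{c,i_c}.$$
Condition on line 1. The signs are independent and centered, so on $E$, by (5), the expected squared error is
$$\frac1{n^2D}\sum_c|W_c|^2\|\theta_c\|^2\le\frac{1800\,V\ln k}{k^2}.$$
The output always lies in $[-1,1]$, so $E^c$ contributes at most $4e^{-k^2/3}$. Since $V=e^{-O(k\ln k)}$, the second claim follows. ∎

### 4.3 Proof of Theorem 1

The upper bound is Proposition 1. Both gaps are at least $1$, so for the lower bounds we may assume that $\kappa$ is large. Then $N=\min\{n,2^p\}$ satisfies $\ln N=\Theta(\kappa)$.

Theorem 2 gives a gap $\Omega(k)$ on $2^{420k}$ units. Take the largest $k$ for which this number is at most $N$. Proposition 3 gives $G(n,p)=\Omega(\kappa)$.

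Theorem 3 gives a gap $\Omega(k/\ln k)$ on $e^{\Theta(k\ln k)}$ units. The largest permitted $k$ is $\Theta(\kappa/\ln\kappa)$, and Proposition 3 gives $G_{\rm mean}(n,p)=\Omega(\kappa/(\ln\kappa)^2)$. ∎

## 5 Future Work

Three questions remain. (i) What is the exact order of $G_{\rm mean}(n,\infty)$, between $\log n/(\log\log n)^2$ and $\log n$? (ii) Is the gap bounded for structured constraints, such as travel budgets or independent sets of a conflict graph? (iii) How large is the gap for $1<p<2$, where the set $\mathcal Q$ of Proposition 1 is no longer convex?

## Appendix A: Proofs for Section 3

Let $y,y_1,\dots,y_m$ be independent and uniform on $\{\pm1\}^D$, and let $\xi_1,\dots,\xi_m$ be independent uniform signs. Let $\mathcal H$ be a bounded class of real functions on the cube, and let $\psi$ be $1$-Lipschitz with $\psi(0)=0$. Symmetrization and contraction [13] give
$$\mathbb E\sup_{h\in\mathcal H}\Big|\frac1m\sum_a\psi(h(y_a))-\mathbb E\psi(h(y))\Big|\le4\,\mathbb E\sup_{h\in\mathcal H}\Big|\frac1m\sum_a\xi_ah(y_a)\Big| . \tag{6}$$
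We use two further standard facts [14]. If $\mathcal H$ is the convex hull of $N$ functions bounded by $b$, then the last expectation is at most $b\sqrt{2\ln(2N)/m}$ (Massart's lemma). Halfspaces cut out at most $2^{O(D^2)}$ subsets of the cube (Sauer's lemma).

*Proof of Lemma 1.* **Step 1: Choosing the population.** Let $\mathcal H$ be the convex hull of the functions $\pm D^3\mathbf 1_C$, where $C$ ranges over the subsets of the cube cut out by halfspaces. Apply (6) with $\psi=|\cdot|$ and $m=n=D^{14}$. The right side is $O(D^{-3})$. Hence there are $y_1,\dots,y_n$ such that
$$\Big|\frac1n\sum_a|h(y_a)|-\mathbb E|h(y)|\Big|\le D^{-2}\qquad\text{for all }h\in\mathcal H. \tag{7}$$

**Step 2: The distributions.** For $z\in[-1,1]^D$, let
$$\rho_z(y)=\prod_{l=1}^D(1+z_ly_l),\qquad h_z=\min\{\rho_z,D^3\}.$$
Here $y_l$ denotes the $l$-th coordinate of $y$. The function $\rho_z$ is nonnegative with mean $1$. For $z\in\mathcal Z$ we have $\mathbb E\rho_z^2=\prod_l(1+z_l^2)\le e^{3k}\le D$, and so
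$$0\le\mathbb E(\rho_z-h_z)\le\mathbb E\rho_z^2/D^3\le D^{-2}. \tag{8}$$

For $s>0$, the set $\{\rho_z>s\}$ is cut out by a halfspace. Indeed, $\ln\rho_z$ is a sum of functions of single binary coordinates, and any value $\ln0$ can be replaced by a sufficiently negative number. It follows that
$$h_z=\int_0^{D^3}\mathbf 1\{\rho_z>s\}\,ds\in\mathcal H .$$
By (7) and (8), the number $\lambda_z=\frac1n\sum_ah_z(y_a)$ satisfies $|\lambda_z-1|\le2D^{-2}$. Define
$$\nu_z(a)=\frac{h_z(y_a)}{n\lambda_z}.$$
Then $\nu_z(a)\le2D^{-11}$. If $z_i=\pm1$, then $\rho_z$ vanishes at every point whose $i$-th coordinate is $-z_i$. This proves (a).

**Step 3: A model of the data on the whole cube.** Fix $x\in[-1,1]^n$, and let $f$ range over functions from the cube to $[-1,1]$. By the minimax theorem and (7),
$$\min_f\max_{h\in\mathcal H}\Big[\frac1n\sum_ax_ah(y_a)-\mathbb E[fh]\Big]=\max_{h\in\mathcal H}\Big[\frac1n\sum_ax_ah(y_a)-\mathbb E|h|\Big]\le D^{-2}.$$
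Take a minimizing $f$. Since $\mathcal H$ is symmetric, $|\lambda_z\nu_z(x)-\mathbb E[fh_z]|\le D^{-2}$ for every $z\in\mathcal Z$.

The function $F(z)=\mathbb E[f\rho_z]$ is bounded multilinear. For $z\in\mathcal Z$,
$$|\nu_z(x)-F(z)|\le|1-\lambda_z|+D^{-2}+\mathbb E(\rho_z-h_z)\le4D^{-2}\le1/D .$$
This proves (b). ∎

## Appendix B: Proofs for Section 4

*Proof of Lemma 2.* Let $L=\sqrt{2\ln k}$ and $\psi(s)=\max\{|s|-L,0\}$. For a unit vector $u$ and uniform $y$, Hoeffding's inequality gives
$$\mathbb E\psi(\langle u,y\rangle)\le\int_L^\infty2e^{-s^2/2}\,ds\le\frac2k .$$

Apply (6) to the class $\{\langle u,\cdot\rangle:\|u\|=1\}$ with $m=q/2=Dk^2$. The right side is at most $4\sqrt{D/m}=4/k$. So there are $q/2$ points on which the average of $\psi(\langle u,\cdot\rangle)$ is at most $6/k$ for every unit $u$.

Add the negatives of these points. The resulting $q$ points sum to zero, and the averages are unchanged because $\psi$ is even. For every $f:[q]\to[-2,2]$ and every unit $u$,
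$$\frac1q\sum_jf(j)\langle u,y_j\rangle\le\frac Lq\sum_j|f(j)|+\frac2q\sum_j\psi(\langle u,y_j\rangle)\le\frac Lq\sum_j|f(j)|+\frac{12}k .$$
Taking the supremum over $u$ proves the lemma. ∎
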